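# A Short Convergence Proof for Bundle Methods in Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Teo, Le, Smola and Vishwanathan showed that their bundle method reaches precision $\epsilon$ in about $8G^2/(\lambda\epsilon)$ steps, where $G$ bounds the subgradients of the risk and $\lambda$ is the regularization constant. We prove their bound, including its constant and lower-order terms, in a few lines. Two linear lower bounds are evaluated at the next iterate. The length of the step cancels, and it follows that each step adds a fixed amount to the reciprocal of the gap. The argument needs no dual problem, line search, averaging weights, division into phases or lemma on recurrences. As a supplement, we also bound the larger gap measured at the current iterate.

**Categories and Subject Descriptors:** G.1.6 [**Numerical Analysis**]: Optimization

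**General Terms:** Algorithms, Theory

**Keywords:** Bundle Methods, Cutting Planes, Duality Gap, Rates of Convergence

## 1. INTRODUCTION

Training a linear predictor usually means trading its fit to the data against the size of its weights. With a quadratic penalty, the task is to

$$\underset{w\in\mathbb R^n}{\text{minimize}}\ \ J(w):=\tfrac{\lambda}{2}\|w\|^2+R_{\rm emp}(w), \tag{1}$$

where $\lambda>0$ and the empirical risk $R_{\rm emp}:\mathbb R^n\to[0,\infty)$ is convex. Support Vector Machines, logistic regression and conditional random fields differ only in their choice of $R_{\rm emp}$.

Teo et al. [11] solve (1) by replacing the risk with a maximum of tangent planes, adding one plane per step. Their main theorem bounds the number of steps. To prove it they pass to the dual quadratic program, estimate the gain of a line search, separate two regimes, and compare a recurrence with a differential equation. Later work on proximal bundle methods found shorter primal arguments [6, 7, 9]. These give the $1/\epsilon$ rate, but lose a constant factor or a logarithmic term relative to [11].

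In this paper we give a primal proof that recovers the full bound and dispenses with the weights or the recurrence analysis that those arguments need. It rests on one observation. Let $h$ be $\lambda/2$ times the squared length of a step. Then *the new gap plus $h$* is bounded both by the old gap and by a multiple of $\sqrt h$. Together these two bounds eliminate $h$.

Section 2 recalls the method and states the convergence theorem. Section 3 treats a stricter notion of gap and is not needed for the main result. Section 4 compares the argument with earlier ones. The appendix contains the proofs.

## 2. BUNDLE METHODS

### 2.1 The Algorithm

Let $a_{j+1}$ be any subgradient of $R_{\rm emp}$ at the iterate $w_j$. Set $R_0:=0$ and define

$$R_{i+1}(w):=\max\big(R_i(w),\ R_{\rm emp}(w_i)+\langle a_{i+1},w-w_i\rangle\big), \tag{2}$$

$$J_i(w):=\tfrac\lambda2\|w\|^2+R_i(w). \tag{3}$$

> **Algorithm 1** Bundle Method [11]
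>
> Start from $w_0=0$, the minimizer of $J_0$.
> **for** $i=0,1,2,\dots$ **do**
> &emsp;Evaluate $R_{\rm emp}(w_i)$ and $a_{i+1}$, and form $J_{i+1}$.
> &emsp;Set $w_{i+1}:=\operatorname{argmin}_w J_{i+1}(w)$.

Progress is measured by the duality gap

$$\gamma_i:=J_i^+-J_i^-,\quad\text{where } J_i^+:=\min_{0\le j\le i}J(w_j)\text{ and } J_i^-:=J_i(w_i). \tag{4}$$

This is the quantity on which the algorithm of [11] stops, and the one bounded in the proof given there. Convexity and nonnegativity of the risk give $J_i\le J$. Hence $J^*:=\min J$ lies between $J_i^-$ and $J_i^+$, and the best iterate is within $\gamma_i$ of optimal. Since $\gamma_0=R_{\rm emp}(0)$, we assume throughout that $R_{\rm emp}(0)>0$.

### 2.2 Rate of Convergence

Let $G>0$ bound the norms of the subgradients $a_j$, and let $\epsilon>0$. The number of steps allowed by [11, Theorem 2] is

$$T:=\log_2\big(\lambda R_{\rm emp}(0)\big)-2\log_2G+\frac{8G^2}{\lambda\epsilon}-4. \tag{5}$$

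**Theorem 1** *If $\|a_j\|\le G$ for all $j$, then for every $t\ge1$,*

$$\gamma_t\le\left[\frac1{R_{\rm emp}(0)}+\frac{\lambda(t+3)}{8G^2}\right]^{-1}. \tag{6}$$

*In particular, $\gamma_t\le\epsilon$ for $t=\max(1,\lfloor T\rfloor)$.*

The second claim is the theorem of [11], with the convention that at least one step is taken. Some such convention is necessary. For $\lambda=G=1$, $R_{\rm emp}(w)=|w-6|$ and $\epsilon=5$, we have $T<1$ although $\gamma_0=6$.

The first claim is somewhat stronger. It shows that $\lceil 8G^2/(\lambda\epsilon)\rceil$ steps suffice however large the initial risk is. The order $1/\epsilon$ cannot be improved for this method [13].

## 3. THE GAP AT THE CURRENT ITERATE

The name "duality gap" is also used in [11] for

$$\epsilon_i:=J(w_i)-J_i(w_i)\ \ge\ \gamma_i. \tag{7}$$

This quantity need not decrease, and the proof in [11] does not establish the count (5) for it. For completeness we show that the count holds for it as well, after rounding up.

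**Theorem 2** *If $\|a_j\|\le G$ for all $j$, then $\epsilon_i\le\epsilon$ for some $i\le\max(1,\lceil T\rceil)$.*

Rounding down would be false here. Take $\lambda=G=1$, $R_{\rm emp}(w)=\frac32+|w|$, $a_1=-1$ and $\epsilon=1.49$. Then $T<2$, while $\epsilon_0=\frac32$ and $\epsilon_1=2$.

## 4. OUTLOOK AND DISCUSSION

**Related Work** The closest argument, and the simplest earlier one we know, is that of Liang and Chen [7, Lemmas 3.1 and 3.2]. It builds on Liang and Monteiro [8] and is extended by Liao and Zheng [9]. Write $d=w_{i+1}-w_i$, $h=\frac\lambda2\|d\|^2$ and $c=8G^2/\lambda$. In our notation, Liang and Chen show

$$\gamma_{i+1}+h\le\gamma_i\ \text{ and }\ \gamma_{i+1}\le2G\|d\|,\quad\text{hence}\quad\gamma_{i+1}+\gamma_{i+1}^2/c\le\gamma_i. \tag{8}$$

This implicit recurrence must then be solved. That costs a logarithmic factor in [7], which is removed in [9]. However, no treatment of the recurrence alone can give (5). If it holds with equality, then $x_i=c/\gamma_i$ satisfies $x_{i+1}-x_i=1-1/(1+x_{i+1})$, so $x_t$ falls behind $x_0+t$ by a divergent harmonic sum.

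We keep the first inequality of (8) and change the second. Liang and Chen compare the new model value with $J(w_{i+1})$, whereas we compare it with $J(w_i)$. This puts the same quantity $\gamma_{i+1}+h$ on the left of both inequalities. They then come out of a single computation and telescope directly. To our knowledge this pairing is new.

The other proofs we know choose a mixture of the old model and the new plane and estimate its value.

- The original proof [11] and its successors [10, 12] do so by a line search in the dual.
- Bach [1] analyzes the corresponding conditional gradient step through Fenchel duality, with two cases according to whether the step is clipped.
- Díaz and Grimmer [3] solve a two-plane subproblem in closed form and then apply a recurrence lemma.
- Liang [6, Proposition 2.3] prescribes the weights $j/(j+2)$, applies Young's inequality, and obtains the leading constant 16.

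Our proof forms no mixture, so there is no parameter to choose or to keep in $[0,1]$.

Its other ingredients are known. The first plane in (9) below is the aggregate cut of Kiwiel [5]. The bound $\|\lambda w_i\|\le G$ appears in [11], where it is read off the dual. Summing reciprocals is classical, and Bach [1, Lemma 1] combines it with a separate estimate of the first step to avoid a logarithmic initial phase. Bounds of order $1/t$ on gaps like (7) are also known [1, 2, 4, 9], and the purpose of Theorem 2 is only to match (5).

**Extensions** The proof of Theorem 1 uses just two planes below each new model. It therefore applies to limited-memory variants, provided each model is a convex $G$-Lipschitz minorant of the risk and satisfies (9).

It also applies to a differentiable regularizer $\Omega$ that is 1-strongly convex in an arbitrary norm. Start at the minimizer $w_0$ of $\Omega$, replace the slope $\lambda w_i$ by $\lambda\nabla\Omega(w_i)$, and measure slopes in the dual norm. The expansion of the square becomes an inequality in the required direction, and (6) follows with $R_{\rm emp}(w_0)$ in place of $R_{\rm emp}(0)$.

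**Summary** Until the gap vanishes, every step of the bundle method raises its reciprocal by at least $\lambda/(8G^2)$. Adding up these increments gives the theorem of [11].

## A. PROOFS

PROOF OF THEOREM 1. Since $w_i$ minimizes $J_i$, the vector $-\lambda w_i$ is a subgradient of $R_i$ at $w_i$.¹ As $R_i$ is $G$-Lipschitz, $\|\lambda w_i\|\le G$. Thus $g_i:=a_{i+1}+\lambda w_i$ has norm at most $2G$, and $\|g_0\|\le G$.

Put $d:=w_{i+1}-w_i$ and $h:=\frac\lambda2\|d\|^2$. By (2) and the subgradient inequality,

$$R_{i+1}(w_{i+1})\ge\max\big(R_i(w_i)-\langle\lambda w_i,d\rangle,\ R_{\rm emp}(w_i)+\langle a_{i+1},d\rangle\big). \tag{9}$$

Adding $\frac\lambda2\|w_{i+1}\|^2=\frac\lambda2\|w_i\|^2+\langle\lambda w_i,d\rangle+h$ gives

$$J_{i+1}^-\ge h+\max\big(J_i^-,\ J(w_i)+\langle g_i,d\rangle\big). \tag{10}$$

Since $J_{i+1}^+\le J_i^+\le J(w_i)$, it follows that

$$\gamma_{i+1}+h\le\min\big(\gamma_i,\ \|g_i\|\,\|d\|\big). \tag{11}$$

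We may assume $\gamma_t>0$. For $i<t$, (11) then shows that all denominators below are positive, and that

$$\frac1{\gamma_{i+1}}-\frac1{\gamma_i}\ \ge\ \frac1{\gamma_{i+1}}-\frac1{\gamma_{i+1}+h}\ \ge\ \frac{h}{(\gamma_{i+1}+h)^2}\ \ge\ \frac{\lambda}{2\|g_i\|^2}. \tag{12}$$

With $c:=8G^2/\lambda$, the right side is at least $1/c$, and at least $4/c$ for $i=0$. Summing over $i<t$ proves (6).

For the last claim put $x:=c/R_{\rm emp}(0)$, so that $T=c/\epsilon-\log_2x-1$. Since $t\ge T-1$ and $x\ge\log_2x$, (6) gives $c/\gamma_t\ge x+t+3\ge c/\epsilon$. □

¹ This is the usual optimality condition. To check it, take any $v$ and $0<\theta\le1$. Convexity of $R_i$ gives $0\le[J_i(w_i+\theta v)-J_i(w_i)]/\theta\le R_i(w_i+v)-R_i(w_i)+\langle\lambda w_i,v\rangle+\frac{\theta\lambda}2\|v\|^2$. Let $\theta\to0$.

This completes the proof of the theorem of [11]. The remaining argument concerns only the supplement in Section 3.

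PROOF OF THEOREM 2. Measuring $w$ in units of $G/\lambda$ and function values in units of $G^2/\lambda$ leaves $T$ unchanged, so we take $\lambda=G=1$. Let $u:=1/\epsilon$. Suppose that $\epsilon_0,\dots,\epsilon_N>\epsilon$ with $N\ge1$. We must show that $N<T$.

For $i\ge1$ set $\rho_i:=R_i(w_i)$, $\delta_i:=J^*-J_i^-$ and $y_i:=\max(\epsilon,\delta_i)$. The first plane gives $\rho_i\ge R_{\rm emp}(0)-\|w_i\|$. Moreover $\rho_i+\frac12\|w_i\|^2=J_i^-\le J^*\le R_{\rm emp}(0)$ and $\|w_i\|\le1$. Hence all $\rho_i$ lie in an interval of length 1, and $0\le\delta_i\le\frac12$.

By (10), $\delta_i-\delta_{i+1}\ge\frac12\|d\|^2$, so $y_i$ is nonincreasing. For $1\le i\le N$, the second plane in (9) yields

$$y_i\le\epsilon_i\le\rho_{i+1}-\rho_i+\|d\|\le\rho_{i+1}-\rho_i+\frac{y_i}2+\frac{\delta_i-\delta_{i+1}}{y_i}.$$

Divide by $y_i$ and sum to obtain

$$\frac N2\le\sum_{i=1}^N\frac{\rho_{i+1}-\rho_i}{y_i}+\sum_{i=1}^N\frac{\delta_i-\delta_{i+1}}{y_i^2}.$$

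With the convention $1/y_0:=0$, the first sum equals $\sum_{i=1}^N(1/y_i-1/y_{i-1})(\rho_{N+1}-\rho_i)$, which is at most $1/y_N\le u$. The second is at most $\int_0^{1/2}\max(\epsilon,s)^{-2}\,ds$. Therefore

$$N\le6u-4\ \text{ if } u\ge2,\qquad N\le u^2+2u\ \text{ if } u\le2. \tag{13}$$

Since $R_{\rm emp}(0)=\epsilon_0>\epsilon$, we have $T>\varphi(u):=8u-4-\log_2u$. It remains to check that $N\le\varphi(u)$.

- If $u\ge2$, this follows from (13) and $\log_2u\le2u$.
- If $u\le2$ and $N\ge2$, then (13) forces $u\ge\sqrt3-1>0.73$. The function $\varphi(u)-u^2-2u$ is positive at $0.73$, and its derivative $6-2u-1/(u\ln2)$ is positive on $[0.73,2]$.
- If $N=1$, then $\epsilon<\epsilon_1\le\langle a_2-a_1,w_1\rangle\le2$. Thus $u>\frac12$ and $\varphi(u)>\varphi(\frac12)=1$. □
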